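\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\N{\mathbb{N}}
\newcommand\C{\mathbb{C}}
\newcommand\E{\mathbb{E}}
\newcommand\Qb{\overline{\mathbb{Q}}}
\newcommand\I{\mathbf{1}}
\newcommand\hh{\widehat{h}}
\newcommand\eps{\varepsilon}
\renewcommand\phi{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{On the Singular Part of the Dual Optimizer in the Monge--Kantorovich Transport Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

This article takes up a phenomenon found by Beiglb\"ock, L\'eonard and Schachermayer. They proved that the dual transport problem, taken relative to a reference plan $\pi$, always has an optimizer $\hh$ in $L^1(\pi)^{**}$ \cite{BLS2}. They also showed that its purely finitely additive part $\hh^s$ cannot always be avoided \cite[Example 3.1]{BLS1}. In their example mass travels along three measure preserving bijections of the circle: the identity, an irrational rotation $T_\alpha$, and a map $x\mapsto T_\alpha^{\tau(x)}x$. Could the third map have been another rotation? Could $\tau$ have been bounded? In general we ask: \emph{for which finite families of measure preserving maps does every cost function have a dual optimizer without singular part?}

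\medskip

Section 2 fixes the setting and splits this question into two, which are treated in the rest of the paper.

\medskip

Section 3 concerns the exponent $\tau$. For every ergodic transformation the threshold is integrability. If $\tau$ is integrable, no cost function needs a singular part. For every sublinear function $\vartheta$ there is an example with $\vartheta(|\tau|)$ integrable in which a singular part is needed.

\medskip

Sections 4 and 5 concern the group generated by the maps. A singular part is never needed if the maps commute, or if they generate a nilpotent or polycyclic group. For groups of matrices with algebraic entries we obtain a dichotomy: a singular part can be forced if and only if the group is not virtually solvable. This suggests that solvability is the general criterion, but section 5 gives an example in which the group is metabelian and a singular part is needed. As a consequence, for complex linear algebraic groups the criterion is virtual nilpotency.

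\section{Transport along finitely many maps}

Let $(X,\mu)=(Y,\nu)$ be a polish probability space and let $T_0,\dots,T_r$ be measure preserving bijections. After relabelling $Y$ we have $T_0=id$, which we assume throughout. Put
$$\pi_i=(id,T_i)_\#\mu,\qquad \pi=(\pi_0+\dots+\pi_r)/(r+1).$$
We consider cost functions which are $\pi$-integrable and equal $+\infty$ outside the graphs of the $T_i$.

A function $h$ on these graphs is written as the tuple of the functions $h_i(x)=h(x,T_ix)$. For instance, $\phi\oplus\psi$ is the tuple $(\phi+\psi\circ T_i)_{i=0}^r$. We admit every $c\in L^1(\mu)^{r+1}$ as a cost. This adds no generality: $c$ becomes non-negative on adding an integrable function of $x$, and where several graphs overlap only the smallest of the $c_i$ matters.

The transport plans carried by the graphs are given by the tuples $f=(f_i)_{i=0}^r$ with
\begin{equation}\label{plan}
f_i\ge0,\qquad \sum_i f_i=1,\qquad \sum_i f_i\circ T_i^{-1}=1 .
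\end{equation}
All of them have bounded density with respect to $\pi$. We write $\langle c,f\rangle=\sum_i\int c_if_i\,d\mu$ and $P(c)=\inf_f\langle c,f\rangle$.

Let $L$ be the $L^1$-closure of $\{\phi\oplus\psi:\phi,\psi\in L^1(\mu)\}$. This is the space $L^1_S(X\times Y,\pi)$ of \cite{BLS1}. For $h\in L$ the number $J(h)=\langle h,f\rangle$ does not depend on the plan $f$. In particular
\begin{equation}\label{J}
J(h)=\int h_i\,d\mu,\qquad h\in L,\ i=0,\dots,r .
\end{equation}
In the present setting \cite[Theorem 3.1]{BLS2}, restated as \cite[Theorem 2.2]{BLS1}, gives the following.

\begin{theorem}\label{BLS}
For every cost $c$, the value $P(c)$ is the supremum of $\int\phi\,d\mu+\int\psi\,d\mu$ over all integrable $\phi,\psi$ with $\phi\oplus\psi\le c$, $\pi$-a.s. There is $\hh\in L^{**}\subseteq L^1(\pi)^{**}$ such that $\hh\le c$ and $\langle\hh,\pi\rangle=P(c)$, and such that the regular part $\hh^r$ in the decomposition $\hh=\hh^r+\hh^s$ is an almost sure limit of functions $\phi_n\oplus\psi_n$.
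\end{theorem}

In \cite{BLS2} the constraint $\phi\oplus\psi\le c$ is relaxed by a small error in $L^1(\pi)$. Here one removes this error by subtracting $\sum_i(\phi+\psi\circ T_i-c_i)_+$ from $\phi$.

Since $L^{**}\cap L^1(\pi)=L$, the dual optimizers with $\hh^s=0$ are those of the next definition.

\begin{definition}
A \emph{regular optimizer} for $c$ is an element $h\in L$ with $h\le c$ and $J(h)=P(c)$. The singular part is \emph{avoidable} for $T_0,\dots,T_r$ if every cost has a regular optimizer.
\end{definition}

We shall study two questions.

\medskip

{\bf (E)} Let $T_1=T$ be ergodic, and let the other maps have the form $T^{(\tau)}x=T^{\tau(x)}x$. Which bounds on the exponents $\tau$ make the singular part avoidable?

\medskip

{\bf (G)} Which algebraic properties of the group generated by $T_1,\dots,T_r$ make the singular part avoidable?

\medskip

Here is what we know of earlier work. Measurable optimizers $\phi\oplus\psi$ exist if $c$ is $\mu\otimes\nu$-a.s.\ finite and admits a finite plan \cite[Theorem 2]{BS}. This does not cover costs which are finite only on finitely many graphs. For those, variants of an example of Ambrosio and Pratelli \cite{AP} show that the closure in the definition of $L$ is needed already for $id$ and $T_\alpha$; see \cite[Example 2.3]{BLS2}. The only published example known to us in which the bidual is needed is \cite[Example 3.1]{BLS1}. We have not found (E) or (G) in the literature.

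The closest positive results come from homogenization and last passage percolation \cite{KV,GRS}. There one finds integrable minimizing cocycles of commuting transformations, for a different variational problem, by discarding the part of a minimizing sequence which is not uniformly integrable and then correcting the mean. Our Lemma \ref{extension} is in this spirit. The threshold in (E) parallels Belinskaya's theorem on integrable orbit equivalence, whose optimality was proved in \cite{CJLT}. The integer index used in section 3 is related to the index map on $L^1$ full groups \cite{LM}. For (G) we use a theorem of Cornulier and Tessera \cite{CT} on reduced cohomology, which extends work of Shalom \cite{Sh}.

We end this section with three facts for later use. The truncation in (ii) is that of \cite[Lemma 1.1]{BS}.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] For every cost $c$ there is an integrable $h\le c$ with $P(h)=P(c)$ which is an almost sure limit of functions $\phi_n\oplus\psi_n$.
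\item[(ii)] If $\phi,\psi$ are real-valued and measurable and $\phi\oplus\psi$ is integrable, then $\phi\oplus\psi\in L$.
\item[(iii)] If $h$ is a regular optimizer for $c$ and $f$ is an optimal plan, then $h_i=c_i$ a.s.\ on $\{f_i>0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $h=\hh^r$. From $\hh\le c$ we get $h\le c$ and $\hh^s\le0$. For each plan $f$ the difference $f-\pi$ annihilates $L$, so $\langle h,f\rangle\ge\langle\hh,f\rangle=P(c)$.

(ii) Truncate $\phi$ and $\psi$ at $\pm n$. The resulting sums are dominated by $|\phi\oplus\psi|$ and converge to $\phi\oplus\psi$.

(iii) We have $c-h\ge0$ and $\langle c-h,f\rangle=0$.
\end{proof}

\section{The size of the exponent}

\begin{theorem}\label{exponent}
Let $\mu$ be non-atomic and let $T_1=T$ be ergodic.
\begin{enumerate}
\item[(i)] If $T_i=T^{(\tau_i)}$ with integrable $\tau_i:X\to\Z$ for $i=2,\dots,r$, then the singular part is avoidable.
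\item[(ii)] Let $\vartheta:\N_0\to\R_+$ satisfy $\vartheta(n)/n\to0$. There is $\tau_2:X\to\N_0$ with $\int\vartheta(\tau_2)\,d\mu<\infty$ such that $T_2=T^{(\tau_2)}$ is a measure preserving bijection and the singular part is not avoidable for $id,T,T_2$.
\end{enumerate}
\end{theorem}

Thus the exponent in \cite[Example 3.1]{BLS1} has to be non-integrable, whereas the special angle used there may be replaced by any irrational number.

\begin{proof}[Proof of (i)]
Let $\tau=(0,1,\tau_2,\dots,\tau_r)$. For a function $g$ on $X$ put $g^{(n)}=\sum_{0\le k<n}g\circ T^k$ if $n\ge0$, and $g^{(n)}=-\sum_{n\le k<0}g\circ T^k$ if $n<0$. Denote by $[g]$ the tuple of the functions $x\mapsto g^{(\tau_i(x))}(x)$. Then $[1]=\tau$ and $[\psi\circ T-\psi]=(-\psi)\oplus\psi$.

Let $\ell(x)$ be the number of pairs $(i,k)$ with $0\le k<\tau_i(T^{-k}x)$ or $\tau_i(T^{-k}x)\le k<0$. It counts the routes passing between $x$ and $Tx$. By invariance of $\mu$,
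\begin{equation}\label{ell}
\int\ell\,d\mu=\sum_i\int|\tau_i|\,d\mu<\infty,\qquad \sum_i\|[g]_i\|_1\le\int|g|\,\ell\,d\mu .
\end{equation}

\medskip\noindent{\bf Step 1: reduction to the costs $\pm\tau$.}
A bounded $g$ differs from each of its Birkhoff averages by a function $\psi\circ T-\psi$ with $\psi$ bounded. These averages converge boundedly and almost surely to $\int g\,d\mu$. Hence \eqref{ell} yields
\begin{equation}\label{bounded}
[g]-\Big(\int g\,d\mu\Big)\tau\in L,\qquad g\in L^\infty(\mu).
\end{equation}
As $L+\R\tau$ is closed, it follows that $[g]\in L+\R\tau$ whenever $\int|g|\ell\,d\mu<\infty$.

Given $c$, take $h$ from Lemma \ref{basic}(i) and put $g=h_1-h_0$. Passing to the almost sure limit in $\phi_n\oplus\psi_n$ gives $h_i=h_0+[g]_i$. Choose a set $M$ of positive measure on which $\ell$ is bounded. Let $e(x)$ be the first $k\ge0$ with $T^kx\in M$, and put
$$\psi(x)=g^{(e(x))}(x),\qquad g'=g+\psi\circ T-\psi .$$
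Then $g'$ vanishes outside $M$, and on $M$ it is the sum of $g$ over one excursion from $M$. So $\|g'\|_1\le\|g\|_1$ and $\int|g'|\ell\,d\mu<\infty$. By Lemma \ref{basic}(ii) the integrable tuple $h-[g']=(h_0+\psi)\oplus(-\psi)$ lies in $L$. Therefore $h=h'+\beta\tau$ with $h'\in L$ and $\beta\in\R$.

If $h''$ is a regular optimizer for $\beta\tau$, then $h'+h''$ is one for $h$ and hence for $c$. It remains to treat the costs $\pm\tau$. The next two steps do not use that $T_1=T$. Replacing $T$ by $T^{-1}$ if necessary, we may therefore confine ourselves to the cost $\tau$.

\medskip\noindent{\bf Step 2: barriers.}
Consider the countably many pairs $(A,B)$ of subsets of $\Z$ which both differ from $\N_0$ by a finite set. The \emph{index} of such a pair is the integer
$$\iota(A,B)=\sum_n(\I_A(n)-\I_B(n)).$$
Call $(A,B)$ a \emph{barrier at} $x$ if $n+\tau_i(T^nx)\in B$ for all $n\in A$ and all $i$. Call it \emph{essential} if the set $C$ of these $x$ has positive measure. For an essential pair define
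$$k_i(x)=\frac1{\mu(C)}\sum_{n\in\Z}\I_C(T^{-n}x)\big(\I_B(n+\tau_i(x))-\I_A(n)\big).$$
All terms are non-negative, and only finitely many are non-zero. If we replace $A$ and $B$ by $\N_0$ in this formula, keeping $C$, then $k$ changes by a tuple $\phi\oplus\psi$ with $\phi,\psi$ bounded, and it becomes $[\I_C\circ T]/\mu(C)$. So \eqref{bounded} and \eqref{J} give
\begin{equation}\label{barrier}
\tau-k\in L,\qquad \tau-k\le\tau,\qquad J(\tau-k)=-\int k_0\,d\mu=\iota(A,B).
\end{equation}
In particular every essential pair has index at most $P(\tau)$.

\medskip\noindent{\bf Step 3: an optimal barrier.}
Fix $\eps>0$ and choose integrable $\phi,\psi$ with $\phi\oplus\psi\le\tau$ and $\int(\phi+\psi)\,d\mu>P(\tau)-\eps$. For $t\in[0,1)$ let
$$A_{x,t}=\{n:n+\phi(T^nx)\ge t\},\qquad B_{x,t}=\{n:n-\psi(T^nx)\ge t\}.$$
Almost surely $\phi(T^nx)/n$ and $\psi(T^nx)/n$ tend to $0$ as $|n|\to\infty$, so both sets differ from $\N_0$ by a finite set. They form a barrier at $x$ because $\phi\oplus\psi\le\tau$. By invariance of $\mu$ and Fubini's theorem,
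$$\int_X\int_0^1\iota(A_{x,t},B_{x,t})\,dt\,d\mu=\int_X\int_\R\big(\I_{\{\phi\ge s\}}-\I_{\{-\psi\ge s\}}\big)\,ds\,d\mu=\int(\phi+\psi)\,d\mu .$$
As there are only countably many pairs, some essential pair has index greater than $P(\tau)-\eps$. Indices are integers, so some essential pair has index exactly $P(\tau)$. For this pair \eqref{barrier} provides a regular optimizer.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\Z_2$ denote the $2$-adic integers $\xi=\sum_{k\ge0}2^k\xi_k$, with Haar measure. The third map will be an addition of $1$ in which the carry skips certain digits.

\medskip\noindent{\bf Step 1: digits for $T$.}
There are a set $A$ of positive measure and a map $\xi:A\to\Z_2$ with $\xi\circ T_A=\xi+1$, where $T_A$ is the induced map. We recall the classical argument. Let $A_0=X$, and suppose that $A_n$ is partitioned into strings of $2^n$ consecutive points of $T_{A_n}$-orbits. Apply Rokhlin's lemma with height $2$ to the map induced on the set of their first points. This joins consecutive strings in pairs, except for strings of total measure less than $2^{-n-2}$. Discard the latter to obtain $A_{n+1}$.

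The set $A=\bigcap A_n$ has measure at least $1/2$ and is a union of strings of each level. The position of $x$ in its string of level $n$ defines $\xi(x)$ modulo $2^n$. The normalized law of $\xi$ is invariant under addition of $1$, so it is Haar measure.

\medskip\noindent{\bf Step 2: the third map.}
Mark positions $1\le n_1<n_2<\dots$ with $n_{j+1}\ge n_j+2$, to be specified in Step 4. There are $p_j=n_j-j+1$ unmarked positions below $n_j$. Let $\eta(\xi)\in\Z_2$ be the number obtained by deleting the marked digits of $\xi$. Let $R$ be the bijection of $\Z_2$ which keeps the marked digits and adds $1$ to $\eta$.

Put $p_0=0$. For $j\ge0$ let $E_j$ be the set where the first zero digit of $\eta$ has its position in $[p_j,p_{j+1})$. On $E_j$ we have
$$R\xi-\xi=s_j:=1+2^{n_1}+\dots+2^{n_j}.$$
Define $T_2=T_A^{s_j}$ on $\{\xi\in E_j\}$ and $T_2=id$ outside $A$. The map $R$ permutes almost every coset $\xi+\Z$, and $\xi$ maps each $T_A$-orbit bijectively onto such a coset. So $T_2$ is an almost sure bijection of the form $T^{(\tau_2)}$ with $\tau_2\ge0$, and therefore preserves $\mu$.

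\medskip\noindent{\bf Step 3: the cost.}
Let $D_j$ be the set where the first zero digit of $\xi$ has position $n_j$. Its Haar measure is $2^{-n_j-1}=2^{-p_j-j}$. Almost surely
$$\gamma(\xi):=\eta(\xi+1)-\eta(\xi)=1-\sum_{j\ge1}2^{p_j}\I_{D_j}(\xi).$$
Thus $\gamma$ is integrable with mean $1-\sum_{j\ge1}2^{-j}=0$. Define
$$c_0=0,\qquad c_1=\I_A\,\gamma(\xi),\qquad c_2=\I_A .$$

We claim that $P(c)=0$. For $x\in A$ let $u_m(x)\in\{0,\dots,2^m-1\}$ be the residue of $\eta(\xi(x))$ modulo $2^m$. For $x\notin A$ let $u_m(x)$ be the value of $u_m$ at the next point of $A$ on the orbit of $x$. When $\eta$ increases by one, $u_m$ increases by at most one. On $D_j$ the increment of $u_m$ under $T$ equals $\gamma$ if $p_j\le m$, and it exceeds $\gamma$ by less than $2^{p_j}$ otherwise. Hence
$$\sum_{i=0}^2\int(u_m\circ T_i-u_m-c_i)_+\,d\mu\le\sum_{j:\,p_j>m}2^{-j}\longrightarrow0 .$$
Since $(-u_m)\oplus u_m$ has integral zero under every plan, all plans have non-negative cost. The plans $\pi_0$ and $\pi_1$ have cost zero, so they are optimal and the claim follows.

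Suppose that $h$ is a regular optimizer. By Lemma \ref{basic}(iii), $h_0=0$ and $h_1=c_1$. An element of $L$ is an almost sure limit of functions $\phi_n\oplus\psi_n$, so $h_2(x)=c_1^{(\tau_2(x))}(x)$. On $A$ this sum telescopes to $\eta(R\xi)-\eta(\xi)=1$. Thus $\int h_2\,d\mu=\mu(A)$ while $\int h_0\,d\mu=0$, contradicting \eqref{J}.

\medskip\noindent{\bf Step 4: the size of $\tau_2$.}
For $j\ge1$ the set $E_j$ is contained in $2^{j-1}$ residue classes modulo $2^{n_j}$, and $s_j\le2^{n_j+1}$. So any $s_j$ consecutive elements of $\Z_2$ include at most $2^j$ elements of $E_j$. This also holds for $j=0$. If $\kappa$ is the return time to $A$, Kac's formula gives
$$\int_{\{\xi\in E_j\}}\tau_2\,d\mu=\int_A\kappa\cdot\#\{0\le k<s_j:\xi-k\in E_j\}\,d\mu\le2^j .$$
Choose constants $C_j$ with $\vartheta(n)\le4^{-j}n+C_j$ for all $n$. Then
$$\int_A\vartheta(\tau_2)\,d\mu\le\sum_{j\ge0}\big(2^{-j}+C_j2^{-p_j}\big).$$
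This is finite once we choose the $n_j$ so large that $C_j2^{-p_j}\le2^{-j}$ for $j\ge1$.
\end{proof}

Assertion (i) depends on the invariance of the marginals, which made the index an integer. To see this, let $\mu=\nu$ be the measure on the circle with density $\frac12+x$, $0\le x<1$. Put $c=1$ on the diagonal, $c=0$ on the graph of $T_\alpha$, and $c=\infty$ elsewhere. By ergodicity the finite plans move a constant density $t\in[0,\frac12]$ along $T_\alpha$. Take $t=\frac14$ as the reference plan. The optimal plan $t=\frac12$ has a bounded and almost surely positive density with respect to it. So a regular optimizer would equal $c$, which is impossible because the integral of $c$ depends on $t$.

\section{The group generated by the maps}

\begin{definition}
A group $G$ is \emph{regular} if the singular part is avoidable whenever $T_1,\dots,T_r$ generate a homomorphic image of a subgroup of $G$.
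\end{definition}

As usual, a group has a property \emph{virtually} if a subgroup of finite index has it. We write $\Qb$ for the field of algebraic numbers.

\begin{theorem}\label{groups}
\begin{enumerate}
\item[(i)] A subgroup of $GL_n(\Qb)$ is regular if and only if it is virtually solvable.
\item[(ii)] A group which has an abelian normal subgroup with cyclic quotient is regular.
\end{enumerate}
\end{theorem}

We note some consequences before turning to the proof. Virtually polycyclic groups, and in particular finitely generated nilpotent groups, embed in $GL_n(\Z)$ \cite[Chapter 2]{We}. So they are regular. In particular the singular part is avoidable for every finite family of commuting maps, with no ergodicity assumption. It is also avoidable for any two maps, so the three maps of \cite[Example 3.1]{BLS1} are the minimal number. Assertion (ii) covers every finite family of skew products $(x,y)\mapsto(T^kx,y+u(x))$ over one transformation $T$, with $y$ in a compact metrizable abelian group.

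\medskip

Let $G$ be generated by $g_1,\dots,g_r$, acting on $X$ by $T_1,\dots,T_r$. It acts on $L^1(\mu)$ by $(gv)(x)=v(g^{-1}x)$. A \emph{cocycle} is a map $b:G\to L^1(\mu)$ with $b(gg')=b(g)+gb(g')$. A \emph{coboundary} is a cocycle of the form $g\mapsto gv-v$. Limits of cocycles are taken in norm for each $g$; it suffices to check convergence on generators.

The tuple $h$ of Lemma \ref{basic}(i) defines a cocycle $b$ with
\begin{equation}\label{cocycle}
b(g_i^{-1})=h_i-h_0 .
\end{equation}
Indeed, for each $g$ the functions $g\psi_n-\psi_n$ converge almost surely, and their limit $b(g)$ is a finite sum of translates of the functions $\pm(h_i-h_0)$. If $G$ is finite, then $b$ is the coboundary of $-|G|^{-1}\sum_gb(g)$. In this case $h\in L$, and $h$ is a regular optimizer. So finite groups are regular.

For a normal subgroup $N$ let $\E_N$ be the conditional expectation onto the $N$-invariant functions, and let $V_N\subseteq L^1(\mu)$ be its kernel. The operator $\E_N$ commutes with $G$. Call $N$ \emph{removable} in $G$ if, for every measure preserving action of $G$, every cocycle with values in $V_N$ is a limit of coboundaries.

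\begin{lemma}\label{extension}
If $N$ is removable in $G$ and $G/N$ is regular, then the singular part is avoidable for $id,T_1,\dots,T_r$.
\end{lemma}

\begin{proof}
Given $c$, take $h$ from Lemma \ref{basic}(i) and $b$ as in \eqref{cocycle}. The cocycle $b-\E_Nb$ takes values in $V_N$, so it is a limit of coboundaries. By \eqref{cocycle} this means that $h-\E_Nh\in L$, and $J(h-\E_Nh)=0$.

The $N$-invariant sets define a factor of $X$ on which $G/N$ acts. Consider $\E_Nh$ as a cost on this factor. Each plan $f$ on the factor is also a plan on $X$, and $\langle\E_Nh,f\rangle=\langle h,f\rangle\ge P(c)$. Since $G/N$ is regular, there is an $N$-invariant $k\in L$ with $k\le\E_Nh$ and $J(k)\ge P(c)$. Then
$$h-\E_Nh+k\in L,\qquad h-\E_Nh+k\le c,\qquad J(h-\E_Nh+k)\ge P(c).$$
So this tuple is a regular optimizer.
\end{proof}

A group has \emph{finite Pr\"ufer rank} if, for some $m$, each of its finitely generated subgroups can be generated by $m$ elements. We use the following result of \cite{CT}, where its conclusion is called Property $\mathcal{WAP}_{\rm fd}$.

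\begin{theorem}[Cornulier--Tessera]\label{CT}
Let $G$ be a finitely generated, virtually solvable group of finite Pr\"ufer rank. Let $G$ act by linear isometries on a Banach space $V$, with weakly relatively compact orbits. If a cocycle $b:G\to V$ is not a limit of coboundaries, then $b$ is unbounded modulo some closed invariant subspace of finite codimension.
\end{theorem}

\begin{lemma}\label{nilpotent}
In a group $G$ as in Theorem \ref{CT}, every nilpotent normal subgroup $N$ is removable.
\end{lemma}

\begin{proof}
The orbits in $V_N$ are uniformly integrable, hence weakly relatively compact. So it suffices to show that every cocycle $b$ with values in a finite-dimensional quotient $W$ of $V_N$ is bounded. The action on $W$ is bounded, so it preserves a scalar product. By the mean ergodic theorem the vectors $av-v$ with $a\in N$ span a dense subspace of $V_N$. Their images span $W$, so $W$ has no non-zero $N$-invariant vector.

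We claim that $N$ has a fixed point for the affine action $w\mapsto gw+b(g)$. Splitting $W$ into $N$-irreducible summands, we may assume for this purpose that $W$ is irreducible. The image of $N$ in the affine group is nilpotent and non-trivial, so it has a central element $z\ne id$. This element is not a translation, because its translation vector would be $N$-invariant. By irreducibility the linear part of $z$ then has no non-zero fixed vector. So $z$ has exactly one fixed point, and $N$ fixes this point too.

The fixed point of $N$ in $W$ is unique. As $N$ is normal, it is fixed by $G$. Hence $b$ is bounded.
\end{proof}

The groups in the next lemma may have infinite rank, so a direct argument is needed.

\begin{lemma}\label{cyclic}
If $G$ is finitely generated, $N$ is an abelian normal subgroup and $G/N\cong\Z$, then $N$ is removable.
\end{lemma}

\begin{proof}
Let $t$ generate $G$ modulo $N$. Choose a symmetric, finitely supported probability $\lambda$ on $N$ which gives mass at least $\frac12$ to the identity and whose support generates $G$ together with $t$. Let $\lambda_j$ be its image under $a\mapsto t^jat^{-j}$. For a finite interval $I\subseteq\Z$ let $\lambda_I$ be the convolution of the $\lambda_j$, $j\in I$. Given a cocycle $b:G\to V_N$, put
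$$M_Iv=\int av\,d\lambda_I(a),\qquad R_I=\int b(a)\,d\lambda_I(a).$$
On $L^2$ the $M_I$ are commuting positive semi-definite contractions, and they decrease as $I$ grows. Taking strong limits defines $M_I$ for infinite intervals, first on $L^2$ and then on $L^1$. The cocycle identity gives, for $a\in N$,
\begin{equation}\label{RI}
b(a)+aR_I-R_I=M_Ib(a),\qquad b(t)+tR_I-R_{I+1}=M_{I+1}b(t).
\end{equation}

\noindent{\it Claim: $R_{[0,n)}/n\to0$ in $L^1$.}

\smallskip
Let $U=\int at\,d\lambda(a)$, so that $U^n=M_{[0,n)}t^n$. By strict convexity a $U$-invariant vector of $L^2$ is $G$-invariant. Hence the Ces\`aro means of the $U^n$ tend to zero on $V_N\cap L^2$, and by density on $V_N$. Averaging $b(a_0ta_1t\cdots a_{n-1}t)$ over independent $a_j$ of law $\lambda$ gives
$$R_{[0,n)}+M_{[0,n)}b(t^n)=\sum_{j<n}U^jv,\qquad v=\int b(at)\,d\lambda(a).$$
The right hand side is $o(n)$. Moreover $b(t^n)/n$ converges to a $t$-invariant $y\in V_N$. The sequence $M_{[0,n)}y=U^ny$ converges, and its Ces\`aro means tend to zero, so its limit is zero. This proves the claim.

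\smallskip
Applying the claim with $\lambda_1$ in place of $\lambda$, and with $t^{-1}$ in place of $t$, we see that $R_{[1,n+1)}$ and $R_{[1-n,1)}$ are $o(n)$ as well. Put $v_n=\frac1n\sum_{k=0}^{n-1}R_{[-k,n-k)}$. Averaging \eqref{RI} over these intervals and telescoping, we obtain
$$b(g)+gv_n-v_n\longrightarrow M_\Z b(g),\qquad g\in N\cup\{t\}.$$
The operator $M_\Z$ commutes with $G$, so $M_\Z b$ is again a cocycle. By iteration, $b-M_\Z^mb$ is a limit of coboundaries for every $m$. A vector of $L^2$ fixed by $M_\Z$ is fixed by each $M_{\{j\}}$, hence by $N$. Therefore $M_\Z^m\to0$ strongly on $V_N$, and $b$ is a limit of coboundaries.
\end{proof}

\begin{proof}[Proof of Theorem \ref{groups}]
The classes of groups below are closed under taking subgroups. In proving regularity we may thus assume that $G$ is generated by elements $g_1,\dots,g_r$ which act as $T_1,\dots,T_r$.

If $G$ is virtually abelian, apply Lemmas \ref{extension} and \ref{nilpotent} to an abelian normal subgroup of finite index. Hence virtually abelian groups are regular. Together with Lemmas \ref{extension} and \ref{cyclic} this proves (ii).

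Next let $G\subseteq GL_n(\Qb)$ be virtually solvable. By the Lie--Kolchin--Mal'cev theorem \cite[Chapter 3]{We}, a normal subgroup $G_0$ of finite index is triangular in a suitable basis. As $G_0$ is finitely generated, its entries lie in one number field. So the unipotent elements of $G_0$ form a nilpotent group $N$ of finite Pr\"ufer rank, which is normal in $G$. The quotient $G/N$ is finitely generated and virtually abelian. Hence $G$ has finite Pr\"ufer rank, and Lemmas \ref{extension} and \ref{nilpotent} apply.

Finally, a subgroup of $GL_n(\Qb)$ which is not virtually solvable contains a free group of rank two, by Tits' theorem \cite{Ti}. The group generated by the maps $T,T_2$ of Theorem \ref{exponent}(ii) is a homomorphic image of this free group. So the subgroup is not regular.
\end{proof}

\section{A singular part for a metabelian group}

Recall that the wreath product $\Z\wr\Z^d$ is generated by $\Z^d$ and one further element, subject to the relations that all conjugates of this element under $\Z^d$ commute. It is metabelian, that is, solvable in two steps.

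\begin{example}\label{meta}
There are measure preserving bijections $T_1,\dots,T_4$ and a cost $c$ with the following properties.
\begin{enumerate}
\item[(i)] The maps $T_1,T_2,T_3$ commute, and together with $T_4$ they define an action of $\Z\wr\Z^3$.
\item[(ii)] $P(c)=0$, while $\langle c,\pi_4\rangle=1$.
\item[(iii)] For every $n$ there is an optimal plan $f$ with $\mu\{f_4=0\}\le2^{1-n}$.
\item[(iv)] Every dual optimizer for $c$ has a non-zero singular part. In particular $\Z\wr\Z^3$ is not regular.
\end{enumerate}
\end{example}

We first draw a consequence, which shows that Theorem \ref{groups}(i) fails for matrices with transcendental entries.

\begin{corollary}
A Zariski closed subgroup $G$ of $GL_n(\C)$ is regular if and only if it is virtually nilpotent.
\end{corollary}

\begin{proof}
Finitely generated subgroups of a virtually nilpotent group are virtually polycyclic, so Theorem \ref{groups} gives one implication.

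If $G$ is not virtually nilpotent, its identity component is not nilpotent. Then a Borel subgroup is not nilpotent either \cite[\S21.4]{Hu}. So a maximal torus of this Borel subgroup acts non-trivially on the Lie algebra of its unipotent radical. Let $Y$ be a weight vector with non-trivial character $\chi$. Since $\chi$ maps the torus onto $\C\setminus\{0\}$, there are $t_1,t_2,t_3$ in the torus for which the numbers $\chi(t_i)$ are algebraically independent. Together with $\exp Y$ they generate a copy of $\Z\wr\Z^3$.
\end{proof}

Three ideas in the construction have precedents. Wreath products over $\Z^d$, $d\ge3$, are a known source of non-trivial reduced cohomology; see \cite{BZ}. The commutation in Step 1 is that of abelian sandpiles \cite{Dh}. The passage in Step 4 from bounds on sums over cubes to a bounded flow follows the pattern of \cite{MU}.

\begin{proof}[Construction of the example]
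\ \\
{\bf Step 1: the maps.}
Put $m_k=16^k$, $d_0=1$ and $d_k=m_kd_{k-1}=4^{k(k+1)}$. A \emph{grid} is a sequence of partitions of $\Z^3$, each refining the next, where the $k$-th partition consists of the translates by $d_k\Z^3$ of a cube of side $d_k$. We call these the cubes of level $k$. Each cube of level $k\ge1$ has $m_k^3$ \emph{children} of level $k-1$. The grids form the compact group $\varprojlim\Z^3/d_k\Z^3$, which we equip with Haar measure.

A point $x\in X$ is a grid together with a digit $0$ or $1$ attached to each cube of each level. Given the grid, the digits are independent and fair; this defines $\mu$. The group $\Z^3$ acts by shifts. We write $x+q$ for the configuration $x$ seen from $q\in\Z^3$, and put $T_ix=x+e_i$ for $i=1,2,3$.

Let $\Lambda_k$ be the cube of level $k$ which contains the origin. Let $\xi_k$ be its digit, and put $\xi=\sum_k2^k\xi_k\in\Z_2$. The map $T_4$ adds $1$ to $\xi$ and changes nothing else. It is a measure preserving bijection.

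Think of the digits as numbers of chips. The conjugate of $T_4$ by the shift $q$ drops a chip on the cube $\{q\}$ of level $0$. Whenever a cube holds two chips, they are replaced by one chip on its parent. A cube which starts with $\omega$ chips and receives $j$ chips passes on $\lfloor(\omega+j)/2\rfloor$ of them in total. By induction on the level, the result of dropping two chips does not depend on their order. So the conjugates of $T_4$ commute, which proves (i).

\medskip\noindent{\bf Step 2: the cost.}
The cost of a move is the increment of $\xi$:
$$c_0=0,\qquad c_i=\sum_{k\ge0}2^k(\xi_k\circ T_i-\xi_k)\quad(i=1,2,3),\qquad c_4=1 .$$
The series converges in $L^1$, because $\mu\{e_i\notin\Lambda_k\}=1/d_k$. Put
$$u_m=\sum_{k<m}2^k\xi_k,\qquad B_m=\{\xi_0=\dots=\xi_{m-1}=1\}.$$
For $i\le3$ the functions $c_i-(u_m\circ T_i-u_m)$ tend to zero in $L^1$. For $i=4$ they equal $2^m\I_{B_m}$. Hence every plan $f$ satisfies
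\begin{equation}\label{cost}
\langle c,f\rangle=\lim_{m\to\infty}2^m\int_{B_m}f_4\,d\mu\ge0 .
\end{equation}
This proves (ii). It also shows that a plan is optimal as soon as $f_4$ vanishes on some $B_m$.

\medskip\noindent{\bf Step 3: damping the imbalance.}
Fix $n$ and let $\theta=1-\I_{B_{n+1}}$. Sending the density $\theta$ along $T_4$ creates the imbalance
$$\varrho=\theta-\theta\circ T_4^{-1}=\I_{\{\xi_0=\dots=\xi_n=0\}}-\I_{\{\xi_0=\dots=\xi_n=1\}} .$$
We would like to compensate it by a bounded flow along $T_1,T_2,T_3$. This is prevented by rare large cubes on which the sum of $\varrho$ is too big. We therefore damp $\theta$, using for each cube a factor which depends only on its siblings.

Let $\chi(s)=(1-|s|)_+$. Put $K_n=d_n^3$ and $K_k=2^km_k^{3/2}K_{k-1}$ for $k>n$. For a cube $\Lambda$ of level $n$ let $F_\Lambda=\sum_{q\in\Lambda}\varrho(x+q)$. For a cube $\Lambda$ of level $k>n$ define recursively
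$$w_{\Lambda'}=\chi\Big(K_k^{-1}\sum_{\Lambda''\ne\Lambda'}F_{\Lambda''}\Big),\qquad F_\Lambda=\sum_{\Lambda'}w_{\Lambda'}F_{\Lambda'},$$
where $\Lambda'$ and $\Lambda''$ run through the children of $\Lambda$.

\medskip\noindent{\it Claim: For $\Lambda$ of level $k\ge n$ we have $|F_\Lambda|\le K_k$, and $F_\Lambda$ has mean zero given the grid.}

\smallskip
This is clear for $k=n$, so let $k>n$. Given the grid, $F_{\Lambda'}$ depends only on the digits of cubes contained in $\Lambda'$. So the $F_{\Lambda'}$ are independent, and $w_{\Lambda'}$ is independent of $F_{\Lambda'}$. It follows that $F_\Lambda$ has mean zero. Put $S=\sum_{\Lambda'}F_{\Lambda'}$. Since $\chi$ is $1$-Lipschitz and $|s|\chi(s)\le\frac14$,
$$|F_\Lambda|\le|S|\,\chi(S/K_k)+\frac1{K_k}\sum_{\Lambda'}F_{\Lambda'}^2\le\frac{K_k}4+\frac{m_k^3K_{k-1}^2}{K_k}=\Big(\frac14+4^{-k}\Big)K_k .$$
This proves the claim.

\smallskip
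By the claim and independence, $\E(1-w_{\Lambda'})\le m_k^{3/2}K_{k-1}/K_k=2^{-k}$ for a child $\Lambda'$ of a cube of level $k>n$. Hence
\begin{equation}\label{Theta}
\Theta:=\prod_{k\ge n}w_{\Lambda_k}\quad\text{satisfies}\quad0\le\Theta\le1,\quad\int\Theta\,d\mu\ge1-2^{-n}.
\end{equation}
The factor $w_{\Lambda_k}$ involves only digits of cubes which do not contain the origin. Thus $\Theta\circ T_4=\Theta$, and the density $\theta\Theta$ creates the imbalance
$$v:=\theta\Theta-(\theta\Theta)\circ T_4^{-1}=\varrho\,\Theta .$$
By the recursive definition of $F_\Lambda$,
\begin{equation}\label{sums}
\Big|\sum_{q\in\Lambda_k}v(x+q)\Big|=|F_{\Lambda_k}|\prod_{j\ge k}w_{\Lambda_j}\le K_k,\qquad k\ge n .
\end{equation}

\medskip\noindent{\bf Step 4: the compensating flow.}
Let $v_k(x)=d_k^{-3}\sum_{q\in\Lambda_k}v(x+q)$, so that $v_0=v$. For $k\ge n$ we have $K_k\le d_n^{3/2}\,2^{k(k+1)/2}\,d_k^{3/2}$, and \eqref{sums} gives
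\begin{equation}\label{summable}
d_{k+1}\|v_k\|_\infty\le d_n^{3/2}\,16^{k+1}\,2^{k(k+1)/2}\,d_k^{-1/2}=d_n^{3/2}\,16^{k+1}\,2^{-k(k+1)/2}.
\end{equation}
The right hand side is summable. This is the place where three dimensions are needed. In particular $v=\sum_{k\ge0}(v_k-v_{k+1})$ uniformly. The $k$-th term is bounded by $2\|v_k\|_\infty$ and has sum zero over each cube of level $k+1$.

Any function $y$ with sum zero on a cube of side $d$ can be written as
$$y(q)=\sum_{i=1}^3\big(p_i(q)-p_i(q-e_i)\big),\qquad|p_i|\le2d\max|y|,$$
where $p_i(q)=0$ unless both $q$ and $q+e_i$ lie in the cube. Indeed, let $Q_i$ denote averaging over the $i$-th coordinate. Then
$$y=(y-Q_1y)+(Q_1y-Q_2Q_1y)+Q_2Q_1y .$$
The $i$-th summand has sum zero on each line in direction $e_i$, and we take for $p_i$ its partial sums along these lines.

This procedure commutes with shifts. Apply it to $v_k-v_{k+1}$ on every cube of level $k+1$, and sum over $k$. By \eqref{summable} we obtain bounded measurable functions $p_1,p_2,p_3$ on $X$ with
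$$v=\sum_{i=1}^3(p_i-p_i\circ T_i^{-1}).$$

\medskip\noindent{\bf Step 5: conclusion.}
For small $\eps>0$ the functions
$$f_4=\eps\,\theta\Theta,\qquad f_i=\tfrac14-\eps p_i\quad(i=1,2,3),\qquad f_0=1-\sum_{i=1}^4f_i$$
are non-negative. Moreover $\sum_i(f_i-f_i\circ T_i^{-1})=\eps v-\eps v=0$, so $f$ satisfies \eqref{plan}. Since $f_4$ vanishes on $B_{n+1}$, the plan $f$ is optimal by \eqref{cost}. By \eqref{Theta} we have $\mu\{f_4=0\}\le2^{-n-1}+2^{-n}$. This proves (iii).

Finally, suppose that $h$ is a regular optimizer. By (iii) and Lemma \ref{basic}(iii), $h_4=c_4=1$ almost surely. Then \eqref{J} gives $J(h)=1$, whereas $P(c)=0$. This contradiction proves (iv).
\end{proof}

By Theorem \ref{groups}(ii) and Example \ref{meta}, the group $\Z\wr\Z^d$ is regular for $d=1$ and is not regular for $d\ge3$. We have not been able to decide the case $d=2$, and we do not have a characterization of regularity for arbitrary groups.

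\end{document}
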